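# SMOOTH ACYCLICITY NEEDS MATRIX MULTIPLICATION: RESPONSE ORDER, SPARSE MASKS, AND DENSE GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Depth-first search decides acyclicity in linear time, while the smooth constraints of continuous DAG learning evaluate a matrix function. Could a different smooth constraint close this gap? We prove lower bounds that apply to every formula with a bounded response order. Suppose a smooth residual on $d$ nodes vanishes on DAGs and responds to directed triangles at an order independent of $d$. Then there is a mask of $\Theta(d/b)$ disjoint blocks, of size $b\ge d^{c}$, on which evaluating it takes $\Omega((d/b)\,b^{\omega-\varepsilon})$ operations. Here $\omega$ is the matrix multiplication exponent, and standard constraints match this exponent. Near-linear time in the number of edges is therefore impossible unless $\omega=2$. We assume no symmetry or positivity, and programs may branch and use arbitrary smooth primitives. On dense graphs, a constraint with the optimal response order can be evaluated in $d^{2+o(1)}$ operations if and only if $\omega=2$. For signed or sign-blind constraints of optimal order, the best exponent is exactly $\omega$.

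## 1 INTRODUCTION

NOTEARS replaced the combinatorial acyclicity condition by a smooth equation (Zheng et al., 2018). Later constraints use matrix powers, log determinants, and other analytic matrix functions (Yu et al., 2019; Bello et al., 2022; Zhang et al., 2025). Each needs a dense matrix computation at every optimization step. This cost is a main obstacle to learning large graphs, although the property being enforced can be checked in linear time.

Wu et al. (2026) showed how to reason about all smooth exact constraints at once. Every Taylor monomial of such a constraint must contain a cycle completion. They deduced optimal response orders and distance-error exponents. We ask what it costs to evaluate a constraint that attains these orders, or that merely has an order independent of dimension.

Consider three layers of $n$ nodes, joined in a ring by weight matrices $X$, $Y$ and $Z$. The polynomials

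$$\mathbf 1^\top XYZ\,\mathbf 1\qquad\text{and}\qquad \operatorname{tr}(XYZ)$$

agree on every isolated triangle. The first takes $O(n^2)$ operations, but it is also nonzero on open paths. The second vanishes on DAGs, and its gradient multiplies matrices. Thus the response on triangles does not determine the cost. Additional monomials can make a function cheaper.

A constraint designer may add any monomials with cyclic support, including longer cycles and products of cycles, with coefficients that depend on node labels. We prove that this freedom cannot give near-linear evaluation at any fixed response order, unless $\omega=2$ (Theorem 3.1). The proof compares random block masks at successive scales. At some scale, one cyclic pattern is abundant and all larger patterns can be removed. Three derivatives then expose a matrix product. The same argument with overlapping blocks gives a lower bound for dense graphs (Theorem 4.1).

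### 1.1 Related Work

**Constraints and their cost.** Faster methods use low-rank models (Dong & Sebag, 2022), spectral estimates (Nazaret et al., 2024), auxiliary orderings (Massidda et al., 2024), or truncation to short cycles (Zhu et al., 2026). These give upper bounds for particular designs. Wu et al. (2026) bound the sensitivity and output dimension of general exact representations. We know of no earlier bound on their evaluation cost beyond the input size.

**Lower bounds from zero sets and patterns.** Andrews (2022) shows that every nonzero polynomial vanishing on low-rank matrices is as hard as a matrix product. Chen (2026) shows that verifying a real matrix product has exponent $\omega$. The DAG set differs because membership is easy, so its zero set alone cannot force hardness. Pattern polynomials and their symmetric linear combinations have a developed hardness theory (Curticapean et al., 2017; Bläser et al., 2018; Dwivedi et al., 2026). We borrow the idea of isolating a maximal pattern. Without symmetry, a maximal pattern may occur too rarely to be useful. Proposition C.1 overcomes this difficulty and is our main technical contribution.

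**Tools.** Passing from a program to its derivatives is classical (Baur & Strassen, 1983; Bürgisser et al., 1997). Cohn & Umans (2013) studied matrix products with arbitrary nonzero coefficients. OpenAI (2026) introduced a tensor separation construction to prove $\omega\le 9/4$, and Li (2026) treats weighted and partial products by an untwisting lemma. Lemma B.1 is a finite version of these ideas, for which we claim no novelty. We also use color coding (Alon et al., 1995) and the packings of Ruzsa & Szemerédi (1978). Our choice of scale resembles the iteration in the strong regularity lemma (Alon et al., 2000).

## 2 RESPONSE ORDER AND EVALUATION COST

**Residuals.** Let $\Omega$ be an open neighborhood of zero among real $d\times d$ matrices with zero diagonal. A *residual* is a map $G:\Omega\to\mathbb R^N$ that vanishes on every matrix with acyclic support. It is *exact* if it has no other zeros. Our theorems do not need exactness, so they also cover truncated constraints.

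A *mask* $E$ is a set of directed edges, and $\mathbb R^E$ is the space of matrices supported on it. A $C^k$ residual has *order at most $k$ on $E$* if its restriction to $\mathbb R^E$ has a nonzero Taylor coefficient of degree at most $k$ at zero.

Wu et al. (2026) show that the best order on a directed triangle is three for signed or vector residuals and six for nonnegative scalars. We call a residual *sharp* if it attains the applicable order on every triangle.

Bounded order is a much weaker requirement. Suppose that on a triangle

$$\operatorname{dist}(W,\mathrm{DAGs})\le \kappa\,\|G(W)\|^{\theta}$$

near zero, for any constant $\kappa$. Giving each edge weight $t$ shows that a $C^k$ residual has order at most $k$ there whenever $k\ge1/\theta$. A dimension-free error exponent on single triangles therefore suffices.

**Programs.** A *straight-line program* of length $s$ has $s$ steps. Each step applies a $C^3$ function, defined on an open subset of $\mathbb R^2$, to two affine combinations of inputs and earlier results. The outputs are affine combinations of all these values.

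Define $\operatorname{cost}_E(G)$ as the least $s$ for which there is a countable family of programs of length at most $s$ such that, for every $W\in\Omega\cap\mathbb R^E$, some member outputs $G(W)$. Write $\operatorname{cost}(G)$ when $E$ contains all edges.

Linear operations, preprocessing of the mask, and the choice of branch are free in this model. Division, exponentials, and logarithms cost one step. Lower bounds therefore apply to real-arithmetic algorithms that also sort, threshold, or search the graph. For scalar residuals, every lower bound below also holds for programs that output only the gradient.

**Blocks.** A *$b$-block* consists of three disjoint sets of $b$ nodes, with all edges from the first to the second, the second to the third, and the third to the first. It has $3b^2$ edges. A subgraph of a block is called *layered*.

**An upper bound.** Let $p$ be the least power of two with $p\ge d$, where $d\ge3$. The trace polynomial

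$$h_{\mathrm{poly}}(W)=\operatorname{tr}\big((I+W\circ W)^p\big)-d \tag{1}$$

is nonnegative, exact, and sharp. By repeated squaring, its cost on $K$ node-disjoint $b$-blocks is $O(Kb^{\omega+\varepsilon}\log d)$. Its dense cost is $O(d^{\omega+\varepsilon})$ for every $\varepsilon>0$. The vector $(\operatorname{tr}W^3,h_{\mathrm{poly}})$ is exact, has order three on triangles, and obeys the same bounds.

## 3 HOW BOUNDED ORDER LIMITS SPARSE EVALUATION

On a union of disjoint blocks, depth-first search takes $O(b^2)$ steps per block, while Eq. (1) takes about $b^\omega$. The next theorem shows that every residual of bounded order pays the larger price on some such mask.

**Theorem 3.1** (Matrix multiplication barrier at every fixed order)**.** *For every $k\ge3$ and $\varepsilon>0$, there is $c>0$ such that the following holds for all sufficiently large $d$. Let $G$ be a $C^k$ residual with order at most $k$ on at least a $d^{-c}$ fraction of the directed triangles.*

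*(a) For some $b\ge d^c$, there is a $b$-block $E$ with $\operatorname{cost}_E(G)\ge b^{\omega-\varepsilon}$.*

*(b) For some $b\ge d^c$, there is a union $E$ of $K\ge d/(6b)$ node-disjoint $b$-blocks with*

$$\operatorname{cost}_E(G)\ \ge\ K\,b^{\omega-\varepsilon}. \tag{2}$$

Equation (1) shows that the exponent is optimal. Part (b) also rules out any substantial saving from sharing work between blocks. The constants do not depend on $G$, its coefficients, or its number of outputs.

**Corollary 3.2** (No near-linear evaluation)**.** *Suppose $\omega>2$. For each $k\ge3$ there is $\delta>0$ such that, for large $d$, every $C^k$ residual of order at most $k$ on all triangles costs at least $m^{1+\delta}$ on some mask with $m\ge d$ edges.*

**Removing the order assumption.** An algorithm for sparse inputs would ideally have a cost that depends only on the number of edges. For arithmetic algorithms, this requirement already bounds the order. An *algebraic computation tree* uses real constants, the four field operations, and sign tests.

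**Corollary 3.3** (All smooth exact constraints)**.** *Let $(G_d)$ be any family of $C^\infty$ exact residuals. Suppose that, for every $d$ and every mask with $m$ edges, an algebraic computation tree of depth at most $t(m)$ computes $G_d$ on that mask. Then*

$$\limsup_{m\to\infty}\frac{\log t(m)}{\log m}\ \ge\ \frac\omega2 .$$

**How the proof selects a pattern.** Regard each Taylor monomial as a directed multigraph. On a random block mask, record the largest number of nodes among monomials that still occur frequently. This number increases with the block size and is at most $2k$. It therefore agrees at two consecutive, widely separated scales.

At the larger scale, deleting few edges removes every monomial with more nodes. The frequent monomials survive random restriction to the smaller scale, so their cycles must be dense within the larger blocks. Color coding isolates these monomials. Differentiating along three consecutive cycle edges gives a matrix product with unknown coefficients. Appendix C gives the details.

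## 4 HOW SHARP RESPONSE LIMITS DENSE EVALUATION

Node-disjoint blocks use few of the $d^2$ available edges. A dense lower bound needs blocks that share nodes, and these create longer cycles between blocks. We can control those cycles when the residual responds to triangles first.

Call a $C^k$ residual *triangle-first at order $k$* if it has order at most $k$ on every triangle, but on no triangle-free layered mask. Call a residual *sign-blind* if changing the sign of an entry leaves it unchanged. Every function of $W\circ W$ is sign-blind.

**Theorem 4.1** (Dense evaluation)**.**

*(a) Suppose $\omega>2$. For each $k\ge3$ there is $\delta>0$ such that, for large $d$, every residual that is triangle-first at order $k$ satisfies*

$$\operatorname{cost}(G)\ge d^{2+\delta}.$$

*(b) A $C^k$ residual of order at most $k$ on every triangle is triangle-first if $k\le5$. The same holds for $k\le11$ if it is a nonnegative scalar.*

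*(c) Suppose $G$ is $C^3$ with order three on every triangle, or is $C^6$ and sign-blind with order six on every triangle. Then*

$$\operatorname{cost}(G)\ge \lfloor d/3\rfloor^{\omega}/210 .$$

Parts (a) and (b) cover every order below twice the optimum. None of the three parts assumes invariance under relabeling.

**Corollary 4.2** (The price of sharpness)**.** *Sharp exact residuals of cost $d^{2+o(1)}$ exist if and only if $\omega=2$. This holds separately for nonnegative scalars and for signed or vector residuals. For the latter class, and for sign-blind nonnegative scalars, the optimal cost exponent is exactly $\omega$.*

## 5 DISCUSSION

**Why some response is required.** With unrestricted primitives, smoothness and exactness alone do not force a large cost. Choose a smooth $\psi:\mathbb R\to[0,1]$ that is zero on $[0.9,1.1]$ and one outside $(0.75,1.25)$. Put $E_j(W)=\{e:W_e^2>2^{-j}\}$ and

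$$h(W)=\sum_{j\ge0}e^{-j^2}\,\mathbf 1\{E_j(W)\text{ is cyclic}\}\prod_e\psi(2^jW_e^2).$$

Each term is smooth, because the product vanishes near every jump of the indicator. Its $r$th derivatives are $O(2^{jr}e^{-j^2})$, so $h$ is $C^\infty$. On a cyclic input, all sufficiently late terms are positive, so $h$ is exact.

Each edge contributes a factor different from one for at most one $j$. Hence $\operatorname{cost}_E(h)=O(|E|)$. All derivatives of $h$ vanish at zero, and it satisfies no power-law error bound there.

**What remains open.** The bounds are superlinear only if $\omega>2$, which is not known. The exponents $c$ and $\delta$ from our proof are small. Theorem 3.1 chooses the block size after seeing the residual. For dense graphs, we have not removed the triangle-first condition at higher orders. The theorems do not cover orders that grow with $d$, nonsmooth constraints, or approximate evaluation.

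## 6 CONCLUSION

The requirement that every Taylor monomial contain a cycle limits the evaluation cost of a smooth constraint as well as its sensitivity. A residual with a dimension-free response order must, on some masks, do the work of matrix multiplication. If $\omega>2$, linear-time evaluation requires giving up that response, smoothness, or exact evaluation.

**Appendix guide.** Appendix A bounds derivative tensors by program length. Appendix B bounds matrix products with unknown coefficients from below. Appendix C finds such a product in an arbitrary residual. Appendix D proves the main results.

## A FROM PROGRAMS TO TENSORS

**Notation.** Write $[n]=\{1,\dots,n\}$. The *rank* of a trilinear form over $\mathbb C$ is the least number of products of three linear forms that sum to it. Its *border rank* $\underline R$ is the least $r$ for which it is a limit of forms of rank at most $r$. Border rank is subadditive. It does not increase under limits, or under linear substitutions in each argument.

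**Lemma A.1** (Derivatives of short programs)**.** *Let $\varphi$ be a $C^k$ scalar function near zero in $\mathbb R^E$, with $k\ge3$. Suppose $\varphi$ or its gradient has cost at most $s$.*

*(i) If $P$ is a homogeneous Taylor form of $\varphi$ of degree at most $k$, then $\underline R(D^3P(U))\le10(k+1)s$ for every $U\in\mathbb R^E$.*

*(ii) Fix at most $k$ disjoint classes of edges. Let $Q$ be the part of $P$ that uses only these classes and has a prescribed degree in each. Then $\underline R(D^3Q(U))\le10(k+1)^{k+1}s$ for every $U$.*

*Proof.* First consider one straight-line program at a fixed input. Write step $t$ as $v_t=g(p^1,p^2)$, and use subscripts for partial derivatives of $g$. Put

$$B_t=\sum_{a,b}g_{ab}\,Dp^a\otimes Dp^b,\qquad C_t=\sum_{a,b,c}g_{abc}\,Dp^a\otimes Dp^b\otimes Dp^c .$$

The bilinear form $B_t$ has rank at most two. The trilinear form $C_t$ has rank at most four.

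The chain rule gives $D^2v_t=\sum_ag_aD^2p^a+B_t$. By induction, every second derivative in the program lies in the span of $B_1,\dots,B_s$.

Similarly, $D^3v_t$ is the sum of $\sum_ag_aD^3p^a$, the form $C_t$, and the three placements of $\sum_{a,b}g_{ab}D^2p^a\otimes Dp^b$. Hence the third derivative of an output is a linear combination of the $C_t$, plus one term $B_t\otimes(\text{linear form})$ for each $t$ and each placement. Its rank is at most $4s+6s$.

If the program outputs a gradient, the Hessian of each output lies in the span of the $B_t$. The third derivative of the underlying function then has rank at most $2s$.

Now take a countable family of programs. The set on which a given program is defined and correct is relatively closed in an open set, so it is a countable union of closed sets. By Baire's theorem, every ball in the domain contains a smaller ball on which one program is correct. Thus $D^3\varphi$ has rank at most $10s$ on a dense set. By continuity, its border rank is at most $10s$ everywhere.

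For (i), let $P$ have degree $j$. Choose distinct positive $\lambda_0,\dots,\lambda_k$, and coefficients $a_r$ with $\sum_ra_r\lambda_r^i=\mathbf 1\{i=j\}$ for $0\le i\le k$. Consider

$$W\longmapsto t^{-j}\sum_{r=0}^k a_r\,\varphi(\lambda_rtW).$$

By Taylor's theorem for $D^3\varphi$, its third derivative at $U$ is $D^3P(U)+o(t^{k-j})$. Letting $t\downarrow0$ proves (i).

For (ii), set all other edges to zero and scale each class by its own parameter. Interpolation writes $Q$ as a linear combination of at most $(k+1)^k$ such rescalings of $P$. Apply (i) to each. □

## B MATRIX PRODUCTS WITH UNKNOWN COEFFICIENTS

Write $\langle p,q,r\rangle$ for the form $\operatorname{tr}(XYZ)$ with matrices of sizes $p\times q$, $q\times r$, and $r\times p$. We use the asymptotic sum inequality of Schönhage (1981): a sum of $J$ copies of $\langle p,q,r\rangle$ on disjoint variables has border rank at least $J(pqr)^{\omega/3}$.

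**Lemma B.1** (Twisted products)**.** *Let $b\ge2$ and*

$$T=\sum_{\beta=1}^K\ \sum_{j,l=1}^b y^\beta_{jl}\,(x^\beta_j)^\top M^\beta_{jl}\,z^\beta_l . \tag{3}$$

*Here the $y^\beta_{jl}$ are distinct scalar variables, the $x^\beta_j$ and $z^\beta_l$ are disjoint vectors of at most $b$ variables, and the $M^\beta_{jl}$ are constant matrices.*

*(i) If every $M^\beta_{jl}$ is an invertible $r\times r$ matrix, then $\underline R(T)\ge Kb^{\omega-1}r/3$.*

*(ii) In general, with $\Lambda=1+\ln(Kb^2)$,*

$$\underline R(T)\ \ge\ \frac{b^{\omega-3}}{3\Lambda^2}\sum_{\beta,j,l}\operatorname{rank}M^\beta_{jl}. \tag{4}$$

*Proof.* For (i), we use the separation construction of OpenAI (2026). Let $\zeta$ be a primitive root of unity of order $3b$. For $\rho\in[3b]$ and $\eta\ne0$, make the following substitution for each $\beta$, whose index we suppress:

$$x_j=\sum_{u=1}^b\zeta^{\rho(u-2j)}\eta^{ju-j^2}x_{j,u},\qquad
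y_{jl}=\sum_{v=1}^b\zeta^{-\rho v}\eta^{-jv}y_{jl,v},\qquad
z_l=\sum_{w=1}^b\zeta^{2\rho w}\eta^{w^2}z_{l,w}.$$

Average over $\rho$. Since $|u-v+2(w-j)|<3b$, exactly the terms with $u-v=2(j-w)$ remain. Their power of $\eta$ is

$$j(u-v)-j^2+w^2=(j-w)^2 .$$

As $\eta\to0$, the average tends to

$$\sum_{\beta}\sum_j\ \sum_{u,l}y_{jl,u}\,x_{j,u}^\top M_{jl}\,z_{l,j}.$$

Replace $z_{l,j}$ by $M_{jl}^{-1}z_{l,j}$. The result is a sum of $Kb$ copies of $\langle b,r,b\rangle$ on disjoint variables. Therefore

$$3b\,\underline R(T)\ \ge\ Kb\,(b^2r)^{\omega/3}\ \ge\ Kb\cdot b^{\omega-1}r,$$

where the last step uses $r\le b$ and $\omega\le3$.

For (ii), let $S>0$ be the sum of the ranks, and let $N_r$ count the matrices of rank at least $r$. Since $S=\sum_{r\le b}N_r$, some $r$ has $rN_r\ge S/\Lambda$. Restrict each $x^\beta_j$ and $z^\beta_l$ to a generic $r$-dimensional subspace. The $N_r$ matrices become invertible. Set the other $y$ variables to zero, and put $\gamma=N_r/(Kb^2)$.

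Cyclic shifts of $\beta$, $j$, and $l$ permute the variables and act transitively on the positions $(\beta,j,l)$. Take $q=\lfloor\gamma^{-1}\ln(Kb^2)\rfloor+1\le\Lambda/\gamma$ independent random shifts. The expected number of positions that receive no invertible matrix is at most $Kb^2e^{-\gamma q}<1$. Fix shifts that cover every position.

A generic linear combination of the shifted forms has an invertible matrix at every position. Part (i) gives $q\,\underline R(T)\ge Kb^{\omega-1}r/3$, which implies Eq. (4). □

## C EXTRACTION AT TWO SCALES

### C.1 Monomials and towers

Fix an $n$-block, called the *host*, with $n\ge2$. Let $G$ be a $C^k$ residual. Let $\mathcal M$ be the set of monomials of degree at most $k$, supported on the host, that occur in the Taylor polynomial of some component of $G$. A generic linear combination $\varphi$ of the components contains all of them, and its cost is at most that of $G$.

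View a monomial as a directed multigraph without isolated nodes. It has at most $2k$ nodes. Every member of $\mathcal M$ contains a directed cycle, since otherwise $G$ would vanish identically near zero on its support. This is the observation of Wu et al. (2026).

A *packing* is a family of edge-disjoint blocks of equal size inside the host, with the same three layers. We identify it with the union of its edges when speaking of masks. It is *separating* if:

> **(S)** For every monomial of $\mathcal M$ supported on the packing, each shortest directed cycle of that monomial lies within one block.

A *tower* is a random sequence of separating packings $\Pi_0,\dots,\Pi_{2k}$, where $\Pi_i$ consists of $K_i$ blocks of size $b_i$. The top packing $\Pi_{2k}$ is the host. To obtain $\Pi_i$, place a fixed packing of $K_i/K_{i+1}$ smaller blocks in each block of $\Pi_{i+1}$, after independent uniform permutations of that block's three layers.

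**Proposition C.1** (Two-scale extraction)**.** *Suppose $b_{i+1}\ge2k\,b_i$ for all $i$, and $G$ has order at most $k$ on at least a $1/b_0$ fraction of the host's triangles. Then there are an index $i<2k$ and an outcome $\Pi$ of $\Pi_{i+1}$ such that*

$$\operatorname{cost}_{\Pi}(G)\ \ge\ \frac{K_{i+1}\,b_{i+1}^{\,\omega}}{C\,b_i^{\,k+1}\,(\ln n)^2}. \tag{5}$$

Here and in the proof, $C$ denotes a constant that depends only on $k$ and may change between lines.

### C.2 Proof of Proposition C.1

**Step 1: choose the scales.** Let $\nu_i(v)$ be the expected size of a largest family of pairwise edge-disjoint monomials in $\mathcal M$ that are supported on $\Pi_i$ and have at least $v$ nodes.

Each block of $\Pi_i$ is marginally a uniform $b_i$-block of the host. With probability at least $1/b_0$, it contains a triangle that supports a monomial of $\mathcal M$. Thus $\nu_i(3)\ge K_i/b_0\ge K_i/b_i$. Define

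$$v_i=\max\{v:\nu_i(v)\ge K_i/b_i\}\in\{3,\dots,2k\}.$$

The masks grow with $i$, so $\nu_i(v)$ is nondecreasing in $i$. The thresholds $K_i/b_i$ decrease. Hence $v_i$ is nondecreasing, and $v_i=v_{i+1}$ for some $i<2k$.

Call this common value $v$, and abbreviate

$$(J,a)=(K_i,b_i),\qquad (K,b)=(K_{i+1},b_{i+1}).$$

We call $\Pi_i$ the *fine* packing and $\Pi_{i+1}$ the *coarse* packing. They satisfy

$$\nu_i(v)\ge J/a,\qquad \nu_{i+1}(v+1)<K/b. \tag{6}$$

**Step 2: remove the larger monomials.** Given the coarse packing, choose a largest edge-disjoint family of its monomials with more than $v$ nodes. Let $F$ be the set of their edges. By maximality, every monomial on the coarse packing with more than $v$ nodes meets $F$. Equation (6), together with $K\le J$ and $b\ge2ka$, gives

$$\mathbb E|F|\le kK/b\le J/(2a).$$

At most $|F|$ members of an edge-disjoint family meet $F$. In expectation, the fine packing therefore supports at least $J/(2a)$ edge-disjoint monomials that avoid $F$ and have at least $v$ nodes. These have exactly $v$ nodes.

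Fix an outcome $\Pi$ of the coarse packing for which the conditional expectation is at least $J/(2a)$. This fixes $F$. The fine packing remains random.

**Step 3: isolate one pattern.** Color each node by its layer and an independent uniform element of $[v]$. A given monomial with $v$ nodes receives distinct colors with probability at least $v^{-v}$. There are at most $C$ multigraphs with at most $k$ edges on the $3v$ colors.

We can therefore fix a coloring and a multigraph $H$ on $v$ colors with the following property. In expectation, the fine packing supports at least $J/(Ca)$ edge-disjoint monomials that avoid $F$ and that the coloring maps isomorphically onto $H$.

Divide the edges of $\Pi\setminus F$ into classes by the ordered pair of colors of their endpoints. Let $Q$ be the part of the Taylor polynomial of $\varphi$ on $\Pi\setminus F$ whose degree in each class equals the corresponding edge multiplicity of $H$.

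A monomial of $Q$ uses all $v$ colors of $H$, so it has at least $v$ nodes. It avoids $F$, so it has at most $v$ nodes. Thus the coloring maps *every* monomial of $Q$ isomorphically onto $H$.

**Step 4: count cycles.** Fix a shortest directed cycle $\Gamma$ of $H$, of length $g$, where $3\le g\le k$. In each monomial of $Q$, call the copy of $\Gamma$ its *marked cycle*. By (S), the marked cycle lies in one coarse block. If the monomial is supported on the fine packing, the marked cycle also lies in one fine block.

Let $\mathcal C$ be the set of distinct marked cycles. Each coarse block contains $J/K$ fine blocks, and each of them contains $g$ specified nodes with probability at most $(a/b)^g$. A fixed member of $\mathcal C$ therefore lies in a fine block with probability at most $(J/K)(a/b)^g$.

Edge-disjoint monomials have distinct marked cycles. Taking expectations and using Step 3 gives

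$$|\mathcal C|\,\frac JK\Big(\frac ab\Big)^g\ \ge\ \frac J{Ca},\qquad\text{so}\qquad|\mathcal C|\ \ge\ \frac{Kb^g}{Ca^{k+1}} . \tag{7}$$

**Step 5: differentiate.** Choose consecutive colors $u_0\to u_1\to u_2\to u_3$ on $\Gamma$, with $u_0$ in the first layer. If $g=3$, then $u_3=u_0$. Restrict the three arguments of $D^3Q(U)$ to the edge classes $(u_0,u_1)$, $(u_1,u_2)$, and $(u_2,u_3)$. Call the resulting form $T(U)$, and call its variables $x$, $y$, and $z$.

Each monomial of $Q$ contains a power of exactly one variable from each of these classes. The three variables are consecutive edges of its marked cycle, so they lie in one block. Thus $T(U)$ has the form of Eq. (3). The vector $x^\beta_j$ lists the edges of block $\beta$ entering $j$, and $z^\beta_l$ lists those leaving $l$. The entries of $M^\beta_{jl}(U)$ are real polynomials in $U$.

Fix an edge $j\to l$ of class $(u_1,u_2)$, lying in block $\beta$. Let $\mathcal C_{jl}$ be the set of marked cycles through it. Choose a maximal subfamily whose members share no nodes other than $j$ and $l$, and let $r$ be its size.

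Every member of $\mathcal C_{jl}$ contains one of the $r(g-2)$ other nodes of this subfamily. The color of that node fixes its position on the cycle. Each of the remaining $g-3$ nodes has at most $b$ choices. Hence

$$|\mathcal C_{jl}|\le r(g-2)\,b^{g-3}. \tag{8}$$

We claim that $M^\beta_{jl}(U)$ has generic rank at least $r$. Set $U_e=0$ for every edge $e$ whose class lies on $\Gamma$, except for the edges of the $r$ chosen cycles. Leave all other coordinates indeterminate.

Consider a monomial that still contributes to $M^\beta_{jl}$ in a row and a column belonging to chosen cycles. Its marked cycle uses only edges of chosen cycles. After leaving $l$, it cannot pass from one chosen cycle to another before reaching $j$. It is therefore one of the chosen cycles.

The corresponding $r\times r$ submatrix is thus diagonal. Each diagonal entry is a nonzero polynomial. Indeed, a monomial with that marked cycle survives the specialization, and distinct monomials remain distinct after differentiation in the same three variables. This proves the claim.

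One real $U$ attains the generic ranks of all the matrices simultaneously. Equations (7) and (8) give

$$\sum_{\beta,j,l}\operatorname{rank}M^\beta_{jl}(U)\ \ge\ \frac{|\mathcal C|}{k\,b^{g-3}}\ \ge\ \frac{Kb^3}{Ca^{k+1}} .$$

The blocks are edge-disjoint, so $Kb^2\le n^2$. Lemma B.1(ii) now yields

$$\underline R(T(U))\ge \frac{Kb^\omega}{Ca^{k+1}(\ln n)^2}.$$

Lemma A.1(ii) gives $\underline R(T(U))\le C\operatorname{cost}_\Pi(G)$. This proves Eq. (5). □

## D PROOFS OF THE MAIN RESULTS

**Common parameters.** Given $k$ and $\varepsilon$, put

$$L=\max\{2,\lceil2(k+1)/\varepsilon\rceil\},\qquad c=\tfrac12L^{-2k}.$$

Let $n$ be the largest power of two with $3n\le d$, so that $n>d/6$. Set $b_{2k}=n$, and let $b_i$ be the largest power of two not exceeding $b_{i+1}^{1/L}$.

Then $\log_2b_0\ge L^{-2k}\log_2n-2$. For large $d$, we have $b_0\ge d^c$ and $b_{i+1}\ge2kb_i$. Also $b_i^{k+1}\le b_{i+1}^{\varepsilon/2}$ and $C(\ln n)^2\le b_{i+1}^{\varepsilon/2}$. For any tower with these block sizes, Eq. (5) therefore implies

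$$\operatorname{cost}_\Pi(G)\ge K_{i+1}\,b_{i+1}^{\,\omega-\varepsilon}. \tag{9}$$

*Proof of Theorem 3.1.* Averaging over all placements gives a host in which $G$ has order at most $k$ on a fraction at least $d^{-c}\ge1/b_0$ of the triangles.

For (a), place one smaller block in each block, so that $K_i=1$. For (b), place $b_{i+1}/b_i$ node-disjoint smaller blocks in each block, so that $K_i=n/b_i$. In both towers the blocks of each packing are node-disjoint, so (S) holds. Apply Eq. (9). □

*Proof of Corollary 3.2.* Apply Theorem 3.1(b) with $\varepsilon=(\omega-2)/2$. The mask has $m=3Kb^2$ edges, with $d\le m\le d^2$. Its cost is at least $(m/3)\,b^{(\omega-2)/2}$, and $b\ge m^{c/2}$. Any positive $\delta<c(\omega-2)/4$ suffices for large $d$. □

*Proof of Corollary 3.3.* Fix a triangle and give each edge weight $\tau$. The tree tests finitely many rational functions of $\tau$, so all sufficiently small $\tau>0$ follow the same path.

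Each field operation at most doubles the largest degree of a numerator or denominator. The outputs on this path are therefore rational functions of degree at most $2^{t(3)}$. Exactness makes one of them nonzero. It cannot be $o(\tau^k)$ for $k=\max\{3,2^{t(3)}\}$.

Thus every $G_d$ has order at most $k$ on every triangle. Theorem 3.1(a) gives $t(3b^2)\ge b^{\omega-\varepsilon}$ for an unbounded set of $b$, for each $\varepsilon>0$. □

*Proof of Theorem 4.1(a).* Fix any host and take $\varepsilon=(\omega-2)/2$. The triangle-first condition says that every monomial in $\mathcal M$ contains a triangle. Condition (S) therefore holds whenever every triangle in a packing lies within one block.

We use the Ruzsa–Szemerédi construction. Put $p=b_{i+1}/b_i$, and divide each layer of a $b_{i+1}$-block into $p$ groups of size $b_i$. By Behrend (1946), there is a set $S\subseteq[\lfloor p/3\rfloor]$ of size $p^{1-o(1)}$ with no nontrivial three-term arithmetic progression. Take the blocks on the group triples

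$$(x,\ x+s,\ x+2s),\qquad x\in[\lfloor p/3\rfloor],\ s\in S .$$

Any two coordinates determine the triple, so these $p^{2-o(1)}$ blocks are edge-disjoint. A triangle in their union gives $s_1+s_2=2s_3$ with $s_1,s_2,s_3\in S$. These three values must be equal, so the triangle lies in one block.

By downward induction, every triangle in $\Pi_i$ lies in one block of $\Pi_i$. We obtain a tower with $K_i\ge n^{2-o(1)}/b_i^2$. Restricting inputs to a mask cannot increase cost, so Eq. (9) gives

$$\operatorname{cost}(G)\ \ge\ n^{2-o(1)}\,b_{i+1}^{(\omega-2)/2}\ \ge\ d^{\,2+c(\omega-2)/4}$$

for large $d$. □

*Proof of Theorem 4.1(b).* In a triangle-free layered mask, every cycle has at least six edges. Every Taylor monomial there has degree at least six, which proves the first claim.

For the second, we use the parity argument of Wu et al. (2026). The first nonzero Taylor form of a nonnegative function is nonnegative. Each vertex of its Newton polytope has even coordinates (Reznick, 1978). The corresponding monomial contains a cycle of length at least six, so its degree is at least twelve. □

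*Proof of Theorem 4.1(c).* Take a host with $n=\lfloor d/3\rfloor$, and choose $\varphi$ as in Appendix C. The case $n\le1$ is trivial. Every Taylor monomial contains a cycle, and in the sign-blind case all its exponents are even. The lowest Taylor form on the host is therefore

$$P=\sum_{i,j,l}c_{ijl}\,(x_{ij}y_{jl}z_{li})^e,$$

with $e=1$ in the first case and $e=2$ in the second. The order assumption makes every $c_{ijl}$ nonzero.

At the all-ones point, the mixed third derivative of $P$ has the form of Eq. (3), with $K=1$ and $M_{jl}=e^3\operatorname{diag}(c_{ijl})_i$. Its border rank is at least $n^\omega/3$ by Lemma B.1(i). It is at most $70\operatorname{cost}(G)$ by Lemma A.1(i). □

*Proof of Corollary 4.2.* Theorem 4.1 gives the lower bounds. The scalar in Eq. (1) and the vector $(\operatorname{tr}W^3,h_{\mathrm{poly}})$ give the matching upper bounds. □
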